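# A Short Convergence Proof for the Inexact Three-Operator Splitting Algorithm with Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zong, Tang and Cho proved a convergence theorem for the three-operator splitting algorithm with absolutely summable errors. It concerns two maximally monotone operators and one cocoercive operator on a real Hilbert space, whose sum has a zero. We give a short, self-contained proof based on one inequality that contains a free vector. Setting this vector to zero gives the usual estimates. Letting it tend to zero gives the weak convergence of the resolvent outputs, which replaces the graph-closedness and product-space arguments of earlier proofs. The only fact quoted from monotone operator theory is that resolvents are everywhere defined. Under the usual upper bound and divergence condition on the relaxation parameters, the proof covers all stepsizes below four times the cocoercivity constant. One assertion of the original theorem, Fejér monotonicity, can fail when errors are present, and we prove it in its correct quasi-Fejér form.

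**Keywords:** three-operator splitting; summable errors; shadow sequence; weak convergence

**AMS Subject Classification:** 47H05; 47J25; 65K05; 90C25

## 1. Introduction

Splitting algorithms find a zero of a sum of monotone operators by handling one summand at a time. The forward-backward and Douglas-Rachford algorithms are the basic examples [1,2]. Davis and Yin [3] combined them into a single method for the problem

$$\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx. \tag{1}$$

Here $A$ and $B$ are maximally monotone operators on a real Hilbert space $H$, and $C$ is $\beta$-cocoercive. A typical source of (1) is the minimization of a sum of three convex functions, one of which has a Lipschitz gradient. The method is a relaxed fixed point iteration for

$$T:=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}). \tag{2}$$

Resolvents often have to be approximated. Summable errors were treated by Rockafellar [4] for the proximal point algorithm, by Eckstein and Bertsekas [5] for the Douglas-Rachford algorithm, and by Combettes [6] for iterations of averaged operators. Raguet [7] allowed such errors in a preconditioned three-operator method. Zong, Tang and Cho [8] analyzed Algorithm 1 below, and their Theorem 1 is the subject of this paper.

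The delicate part of that theorem concerns the *shadow sequence* $\{J_{\gamma B}z^k\}$. Resolvents need not be weakly continuous, so $z^k\rightharpoonup z^*$ does not by itself imply $J_{\gamma B}z^k\rightharpoonup J_{\gamma B}z^*$. Even for $C=0$, weak convergence of the shadow sequence was open for thirty years, until the work of Svaiter [9]. Further proofs for that case appear in [10–12]. The proofs in [3,8] combine the averagedness of $T$, a Krasnosel'skiĭ-Mann theorem, and a limit theorem for the graphs of several maximally monotone operators (see [13] and result 25.5 of [2]).

The simplest earlier proof that we know, and the closest to ours, is due to Aragón-Artacho and Torregrosa-Belén [14]. They treat the algorithm without errors, allow $\gamma<4\beta$ (see also Dao and Phan [15]), and need no positive lower bound on the relaxation parameters. To identify weak limits, they construct an operator on $H^3$, obtain its maximal monotonicity from a sum theorem, and use the weak-strong sequential closedness of its graph. For recent treatments of more general splitting schemes, see [16,17].

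Our aim is to prove the theorem of [8] without these tools. We insert a free vector $h$ into the second resolvent in the basic inequality of [14, Lemma 3.2]. This adds one term to the inequality, and weak convergence of the shadow sequence then follows in a few lines. Testing monotonicity at a perturbed point and shrinking the perturbation is Minty's classical device [18]. Our contribution is this application of it, which we have not seen elsewhere. The remaining steps are standard, and we prove them in full.

Section 2 contains the definitions and three lemmas. Section 3 proves the convergence theorem and derives the forward-backward and Douglas-Rachford cases. Section 4 concludes.

---

**Algorithm 1:** Inexact three-operator splitting [8]

**Input:** $z^0\in H$, a stepsize $\gamma$, and relaxation parameters $\lambda_k$.

For $k=0,1,2,\dots$, with errors $e_A^k,e_B^k,e_C^k\in H$:

1. $x_B^k=J_{\gamma B}(z^k)+e_B^k$;
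2. $x_A^k=J_{\gamma A}\big(2x_B^k-z^k-\gamma(Cx_B^k+e_C^k)\big)+e_A^k$;
3. $z^{k+1}=z^k+\lambda_k(x_A^k-x_B^k)$.

---

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The symbols $\operatorname{dom}$, $\operatorname{zer}$ and $\operatorname{Fix}$ denote the domain, the set of zeros and the set of fixed points. In $H$, weakly convergent sequences are bounded, and bounded sequences have weakly convergent subsequences.

**Definition 1.** (Monotone and uniformly monotone operators) An operator $A:H\to2^H$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *maximally monotone* if, in addition, it has no proper monotone extension. It is *uniformly monotone on* $S\subset\operatorname{dom}A$ if
$$\langle x-y,u-v\rangle\ge\phi(\|x-y\|)\qquad(x,y\in S,\ u\in Ax,\ v\in Ay)$$
for some nondecreasing $\phi:[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$. We call $\phi$ a *modulus*.

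**Definition 2.** (Cocoercive and demiregular operators) Let $\beta>0$. An operator $C:H\to H$ is *$\beta$-cocoercive* if $\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y\in H$. Such an operator is $1/\beta$-Lipschitz. It is *demiregular at* $x$ if $x^k\rightharpoonup x$ and $Cx^k\to Cx$ together imply $x^k\to x$.

Let $A$ be maximally monotone and $\gamma>0$. By Minty's theorem [19], the resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$ is single-valued and defined on all of $H$. If $x=J_{\gamma A}w$ and $x'=J_{\gamma A}w'$, then $w-x\in\gamma Ax$ and $w'-x'\in\gamma Ax'$. Hence

$$\langle x-x',\,(w-w')-(x-x')\rangle\ge0. \tag{3}$$

In particular, $J_{\gamma A}$ is nonexpansive, that is, $1$-Lipschitz. If $A$ has modulus $\phi$ on a set containing $x$ and $x'$, the right side of (3) improves to $\gamma\phi(\|x-x'\|)$.

From now on, $A$ and $B$ are maximally monotone, $C$ is $\beta$-cocoercive, and $\gamma>0$. For $z,h\in H$, define

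$$b(z):=J_{\gamma B}z,\qquad a_h(z):=J_{\gamma A}\big(2b(z)-z-\gamma Cb(z)+h\big),\qquad R_hz:=b(z)-a_h(z).$$

We abbreviate $a:=a_0$ and $R:=R_0$, so that $T=I-R$. The first lemma is the familiar description of the solutions [3].

**Lemma 1.** $b(\operatorname{Fix}T)=\operatorname{zer}(A+B+C)$.

**Proof.** The equalities $b(z)=a(z)=x$ hold exactly when $z-x\in\gamma Bx$ and $x-z-\gamma Cx\in\gamma Ax$. For a given $x$, such a $z$ exists exactly when $0\in Ax+Bx+Cx$. $\square$

The whole analysis rests on the next inequality. For $h=0$ it is essentially contained in [3] and [14].

**Lemma 2.** (Perturbed inequality) *Let $\varepsilon>0$, $\kappa:=2-\varepsilon$ and $\delta:=\gamma(2\beta-\gamma/\varepsilon)$. Given $z,z',h\in H$, put*
$$p:=a(z)-a_h(z'),\quad q:=b(z)-b(z'),\quad c:=Cb(z)-Cb(z'),\quad r:=q-p=Rz-R_hz'.$$
*Then*

$$\frac\kappa2\|r\|^2+\frac\delta2\|c\|^2+\langle h,p\rangle\le\langle z-z',r\rangle. \tag{4}$$

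*If $A$ has modulus $\phi$ on a set containing $a(z)$ and $a_h(z')$, then $\gamma\phi(\|p\|)$ may be added to the left side. If $B$ has modulus $\phi$ on a set containing $b(z)$ and $b(z')$, then $\gamma\phi(\|q\|)$ may be added.*

**Proof.** Let $d:=z-z'$. Adding (3) for $B$ and (3) for $A$ gives

$$0\le\langle q,d-q\rangle+\langle p,2q-d-\gamma c-h-p\rangle=\langle d,r\rangle-\|r\|^2-\gamma\langle p,c\rangle-\langle h,p\rangle. \tag{5}$$

By cocoercivity and Young's inequality,
$$\gamma\langle p,c\rangle=\gamma\langle q,c\rangle-\gamma\langle r,c\rangle\ge\gamma\beta\|c\|^2-\frac{\gamma^2}{2\varepsilon}\|c\|^2-\frac\varepsilon2\|r\|^2=\frac\delta2\|c\|^2-\frac\varepsilon2\|r\|^2 .$$
Substituting this into (5) proves (4). The last two claims follow by using the improved form of (3) in (5). $\square$

Strong convergence will be obtained under any one of the following conditions:

- **(a)** $A$ is uniformly monotone on each nonempty bounded subset of $\operatorname{dom}A$;
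- **(b)** $B$ is uniformly monotone on each nonempty bounded subset of $\operatorname{dom}B$;
- **(c)** $C$ is demiregular at each point of $\operatorname{zer}(A+B+C)$.

**Lemma 3.** (Passage to the limit) *Let $\gamma<4\beta$. Suppose that $y^k\rightharpoonup y$ and $Ry^k\to0$. Then*
$$y\in\operatorname{Fix}T,\qquad Cb(y^k)\to Cb(y),\qquad a(y^k)\rightharpoonup b(y),\qquad b(y^k)\rightharpoonup b(y).$$
*Under (a), (b) or (c), the last two limits are strong.*

**Proof.** Choose $\varepsilon\in(\gamma/(2\beta),2)$, so that $\kappa,\delta>0$, and apply (4) with $z=y^k$ and $z'=y$. For every fixed $h$, the right side
$$\langle y^k-y,\ Ry^k-R_hy\rangle$$
tends to $0$, because its first factor tends weakly to $0$ and its second converges strongly.

First take $h=0$. Every term on the left of (4) is then nonnegative, so every term tends to $0$. Thus $Ry=\lim Ry^k=0$ and $Cb(y^k)\to Cb(y)$.

Next take any $h$ and keep only the term $\langle h,p\rangle$. Since $J_{\gamma A}$ is nonexpansive,

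$$\limsup_{k\to\infty}\,\langle h,\,a(y^k)-a(y)\rangle\le\langle h,\,a_h(y)-a(y)\rangle\le\|h\|^2. \tag{6}$$

Replace $h$ by $\pm th$, divide by $t>0$, and let $t\downarrow0$. This gives $\langle h,a(y^k)-a(y)\rangle\to0$ for every $h$. Hence $a(y^k)\rightharpoonup a(y)=b(y)$, and $b(y^k)=a(y^k)+Ry^k$ has the same weak limit.

Both sequences are therefore bounded. Under (a) or (b), the additional term in Lemma 2, with $h=0$, gives $\phi(\|a(y^k)-a(y)\|)\to0$ or $\phi(\|b(y^k)-b(y)\|)\to0$. So one of the two sequences converges strongly. Under (c), $b(y^k)\to b(y)$ by Lemma 1 and Definition 2. In each case the other sequence also converges strongly, because $Ry^k\to0$. $\square$

## 3. Convergence of the Inexact Three-Operator Splitting Algorithm

Items (i)–(vii) below correspond to items (1)–(7) of Theorem 1 in [8]. Remark 1 compares the two statements.

**Theorem 1.** *Let $A,B:H\to2^H$ be maximally monotone, let $C:H\to H$ be $\beta$-cocoercive, and suppose that $\operatorname{zer}(A+B+C)\ne\emptyset$. Let $\varepsilon\in(0,2)$ and $\gamma\in(0,2\beta\varepsilon]$. Put $\kappa=2-\varepsilon$ and $\delta=\gamma(2\beta-\gamma/\varepsilon)$, and define $T$ by (2). Run Algorithm 1 with $\lambda_k\in(0,\kappa)$, and assume that*
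$$\sum_{k=0}^\infty\lambda_k(\kappa-\lambda_k)=+\infty,\qquad\sum_{k=0}^\infty\big(\|e_A^k\|+\|e_B^k\|+\|e_C^k\|\big)<+\infty .$$
*Set $e^k:=x_A^k-x_B^k-(Tz^k-z^k)$ and $E:=\sum_k\|e^k\|$. Then $E<+\infty$, and the following statements hold.*

**(i)** *$\{z^k\}$ is quasi-Fejér monotone with respect to $\operatorname{Fix}T$. More precisely,*
$$\|z^{k+1}-z\|\le\|z^k-z\|+\lambda_k\|e^k\|\qquad(z\in\operatorname{Fix}T,\ k\ge0).$$

**(ii)** *$Tz^k-z^k\to0$.*

**(iii)** *$z^k\rightharpoonup z^*$ for some $z^*\in\operatorname{Fix}T$.*

**(iv)** *Suppose that $\gamma<2\beta\varepsilon$. Let $x\in\operatorname{zer}(A+B+C)$, and let $z\in\operatorname{Fix}T$ satisfy $J_{\gamma B}z=x$. There is $M>0$, independent of $\{\lambda_k\}$, such that*

$$\sum_{k=0}^\infty\lambda_k\|CJ_{\gamma B}z^k-Cx\|^2\le\frac{\|z^0-z\|^2+\kappa ME}{\delta}, \tag{7}$$

$$\sum_{k=0}^\infty\lambda_k\|Cx_B^k-Cx\|^2\le\frac{\|z^0-z\|^2+\kappa ME}{\delta}+\frac{\kappa}{\beta^2}\sum_{k=0}^\infty\|e_B^k\|\big(\|e_B^k\|+2\|z^0-z\|\big). \tag{8}$$

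**(v)** *$x_B^k\rightharpoonup x^*:=J_{\gamma B}z^*\in\operatorname{zer}(A+B+C)$, and $Cx_B^k\to Cx^*$.*

**(vi)** *$x_A^k\rightharpoonup x^*$.*

**(vii)** *Under (a), (b) or (c), both $\{x_A^k\}$ and $\{x_B^k\}$ converge strongly to $x^*$.*

**Proof.** The Lipschitz bounds for $J_{\gamma A}$ and $C$ give

$$\|x_B^k-b(z^k)\|=\|e_B^k\|,\qquad\|x_A^k-a(z^k)\|\le\Big(2+\frac\gamma\beta\Big)\|e_B^k\|+\gamma\|e_C^k\|+\|e_A^k\|. \tag{9}$$

Since $e^k=(x_A^k-a(z^k))-(x_B^k-b(z^k))$, it follows that $E$ has a finite bound independent of $\{\lambda_k\}$. With $T_k:=I-\lambda_kR$, the algorithm reads
$$z^{k+1}=T_kz^k+\lambda_ke^k .$$
Expanding the square and using (4) with $h=0$, we obtain for all $y,z\in H$

$$\|T_ky-T_kz\|^2\le\|y-z\|^2-\lambda_k(\kappa-\lambda_k)\|Ry-Rz\|^2-\lambda_k\delta\|Cb(y)-Cb(z)\|^2. \tag{10}$$

As $\delta\ge0$, each $T_k$ is nonexpansive.

We shall also use an elementary fact. If $t_k,s_k\ge0$, $t_{k+1}\le t_k+s_k$ and $\sum_ks_k<+\infty$, then $\{t_k\}$ converges, because $t_k+\sum_{j\ge k}s_j$ is nonincreasing.

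**(i)** By Lemma 1, $\operatorname{Fix}T\neq\emptyset$. Let $z\in\operatorname{Fix}T$. The inequality holds because $T_k$ is nonexpansive and $T_kz=z$. Consequently, $\|z^k-z\|$ converges and is at most $D:=\|z^0-z\|+\kappa E$.

**(ii)** For the same $z$,
$$\|z^{k+1}-z\|^2\le\|T_kz^k-z\|^2+2\lambda_k\langle e^k,z^{k+1}-z\rangle\le\|T_kz^k-z\|^2+2\kappa D\|e^k\|.$$
Insert (10) with $y=z^k$ and sum over $k$:

$$\sum_{k=0}^\infty\lambda_k(\kappa-\lambda_k)\|Rz^k\|^2+\delta\sum_{k=0}^\infty\lambda_k\|Cb(z^k)-Cb(z)\|^2\le\|z^0-z\|^2+2\kappa DE. \tag{11}$$

The divergence assumption forces $\liminf\|Rz^k\|=0$. Moreover,
$$\lambda_k\|Rz^{k+1}\|=\|T_kz^k-T_kz^{k+1}+\lambda_ke^k\|\le\|z^k-z^{k+1}\|+\lambda_k\|e^k\|\le\lambda_k\big(\|Rz^k\|+2\|e^k\|\big).$$
Hence $\|Rz^k\|$ converges, and its limit is $0$.

**(iii)** The sequence $\{z^k\}$ is bounded. Since $\gamma<4\beta$, item (ii) and Lemma 3 show that all its weak sequential cluster points lie in $\operatorname{Fix}T$. If $z$ and $z'$ are two of them, then
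$$2\langle z^k,z-z'\rangle=\|z^k-z'\|^2-\|z^k-z\|^2+\|z\|^2-\|z'\|^2$$
converges by (i). Taking limits along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. Thus $\{z^k\}$ converges weakly to a fixed point $z^*$.

**(iv)** For any $M\ge2D$, inequality (7) follows from (11). Next, $\|Cx_B^k-Cb(z^k)\|\le\|e_B^k\|/\beta$ and $\|Cb(z^k)-Cx\|\le D/\beta$. Therefore
$$\|Cx_B^k-Cx\|^2\le\|Cb(z^k)-Cx\|^2+\beta^{-2}\|e_B^k\|\big(\|e_B^k\|+2\|z^0-z\|+2\kappa E\big).$$
Multiply by $\lambda_k\le\kappa$, sum, and use (11). This proves (8) for any
$$M\ge2D+2\kappa\delta\beta^{-2}\sum_{k=0}^\infty\|e_B^k\|.$$
By (9), such an $M>0$ can be chosen independently of $\{\lambda_k\}$.

**(v)–(vii)** By (ii) and (iii), Lemma 3 applies with $y^k=z^k$ and $y=z^*$. By (9) and the Lipschitz continuity of $C$, its conclusions pass from $a(z^k)$ and $b(z^k)$ to $x_A^k$ and $x_B^k$. Finally, $x^*\in\operatorname{zer}(A+B+C)$ by Lemma 1. $\square$

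**Remark 1.** (Relation to the statement in [8])

(I) In the notation of [8], $\kappa=1/\alpha$, and (7) and (8) are its estimates (12) and (13). That paper assumes $\varepsilon<1$ and $\gamma<2\beta\varepsilon$, and also $\inf_k\lambda_k>0$ in its last three items. Theorem 1 covers all these cases. For the algorithm without errors, the wider parameter range is already in [14].

(II) Item (1) in [8] asserts Fejér monotonicity, which in its usual sense is the inequality in (i) without the error term. This is false in general. Take $H=\mathbb R$, $A=B=C=0$, $z^0=0$ and $e_A^0=1$, with all other errors zero. Then $0\in\operatorname{Fix}T$, but $|z^1|=\lambda_0>|z^0|$. Item (i) is the corrected assertion, and it reduces to Fejér monotonicity when the errors vanish.

(III) Definition 1 includes the standard requirement that a modulus be positive away from $0$, which the proof in [8] uses tacitly. Under (a) or (b), the operator $A+B+C$ is strictly monotone and so has only one zero. In those cases $x^*=J_{\gamma B}z$ for every $z\in\operatorname{Fix}T$.

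**Remark 2.** (Relation to earlier proofs) Steps (i)–(iii) are the classical inexact Krasnosel'skiĭ-Mann argument [6], completed by Opial's uniqueness argument [20]. The treatment of (a)–(c) follows [3,14]. The simplification lies in (6). It replaces the graph limit theorem used in [3,8]. It also replaces the operator on $H^3$, the sum theorem and the graph-closedness theorem used in [14]. No cluster point of the shadow sequence is ever extracted.

We finish with the two special cases considered in [8]. Taking $B=0$ and $e_B^k=0$ gives the inexact forward-backward iteration

$$z^{k+1}=z^k+\lambda_k\Big(J_{\gamma A}\big(z^k-\gamma(Cz^k+e_C^k)\big)+e_A^k-z^k\Big). \tag{12}$$

**Corollary 1.** *Let $A$ be maximally monotone and $C$ be $\beta$-cocoercive, with $\operatorname{zer}(A+C)\ne\emptyset$. Let $\gamma\in(0,4\beta)$ and $\kappa=2-\gamma/(2\beta)$. Suppose that $\lambda_k\in(0,\kappa)$, that $\sum_k\lambda_k(\kappa-\lambda_k)=+\infty$, and that the errors are absolutely summable. Then the sequence (12) converges weakly to some $x^*\in\operatorname{zer}(A+C)$. Moreover, $Cz^k\to Cx^*$ and $J_{\gamma A}(z^k-\gamma Cz^k)-z^k\to0$. Under (a) or (c), $z^k\to x^*$ and $x_A^k\to x^*$.*

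**Proof.** Apply Theorem 1 with $\varepsilon=\gamma/(2\beta)$, noting that $x_B^k=z^k$. $\square$

Taking $C=0$ and $e_C^k=0$ gives the inexact Douglas-Rachford algorithm.

**Corollary 2.** *Let $A$ and $B$ be maximally monotone, with $\operatorname{zer}(A+B)\ne\emptyset$, and let $\gamma>0$. Run Algorithm 1 with $C=0$ and $e_C^k=0$. Suppose that $\lambda_k\in(0,2)$, that $\sum_k\lambda_k(2-\lambda_k)=+\infty$, and that the errors are absolutely summable. Then $Tz^k-z^k\to0$ and $z^k\rightharpoonup z^*\in\operatorname{Fix}T$. Both $\{x_A^k\}$ and $\{x_B^k\}$ converge weakly to $J_{\gamma B}z^*\in\operatorname{zer}(A+B)$, and they converge strongly under (a) or (b).*

**Proof.** The zero operator is $\beta$-cocoercive for every $\beta>0$, so Lemma 3 applies. Since $c=0$, inequality (5) is (4) with $\kappa=2$ and $\delta=0$. The proof of Theorem 1, with item (iv) omitted, applies verbatim with these constants. $\square$

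## 4. Conclusions

With its Fejér assertion corrected, the convergence theorem of Zong, Tang and Cho follows from inequality (4) and elementary Hilbert space arguments. The case $h=0$ controls the iterates, the residuals and the cocoercive term, and gives strong convergence under uniform monotonicity. Small nonzero values of $h$ identify the weak limit of the shadow sequence. Maximal monotonicity is needed only to ensure that the resolvents are everywhere defined.
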